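# Weak Supervision in Every Finite Metric Space: A Leave-One-Source-Out Oracle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision builds pseudolabels from noisy sources of unknown accuracy. Shin et al. (2022) proposed a label model for arbitrary metric spaces, but existing guarantees for it need special geometry or degrade polynomially with the number of possible labels. We prove a guarantee for every finite metric space, assuming $m$ conditionally independent sources with accuracy parameters in a known interval $[\theta_-,\theta_+]$. A penalized likelihood rule estimates the label and the accuracies together, from as little as one example. The expected Bhattacharyya distance between the fitted and true vote distributions is at most
$$\frac{m}{m-1}\sum_{a=1}^m H_{-a}+O\big(m^2\log(2+\theta_+D)\big).$$
Here $D$ is the diameter, and $H_{-a}$ is the log-loss of an oracle that knows the accuracies but does not see source $a$. If the space is homogeneous or the label prior is known, this yields bounds on the accuracies and pseudolabels themselves. On explicit spaces, no estimator can improve the first term by more than a factor $2+O(1/m)$, or the second by more than $O(\log m)$. The guarantees are statistical, and we do not claim an efficient algorithm in general.

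## 1 Introduction

Weak supervision (WS) replaces hand annotation with votes from cheap, unreliable sources. A label model estimates how accurate each source is, and the votes are then combined with the corresponding weights. The goal is to label nearly as well as someone who was told the accuracies.

Shin et al. (2022) asked whether one method can do this for every label type. They modeled each vote by its distance to the true label and learned the model by embedding the labels in a hypercube or Euclidean space. Their consistency theorems require an isometric embedding and, in the discrete case, a true label with two possible values. Vishwakarma et al. (2022) treat general finite spaces under further assumptions, with bounds polynomial in the number of possible true labels. For rankings or parse trees, that number can be exponential.

The difficulty is that a general metric space has no dimension, curvature or moment identity on which to base an analysis. We use a quantity that every space does have: *the uncertainty of an oracle that knows the accuracies but is missing one source*. We show that it controls the cost of not knowing the accuracies.

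For conditionally independent sources with accuracies in a known bounded interval, we prove the following.

- **An oracle inequality for every finite metric space** (Theorem 4.1). It bounds the Bhattacharyya error of the fitted model, for every true label, from one example. It uses no embedding and no knowledge of the label distribution. The number of labels enters only through the oracle's own loss.
- **Guarantees for accuracies and pseudolabels** (Theorem 4.2). In homogeneous spaces, the sampling term is $\tilde O(m^2/n)$ for $n$ examples. In arbitrary finite spaces $\mathcal Y$ with a known prior, there is a further term $\tilde O(m\log|\mathcal Y|/\sqrt n)$.
- **A vote that needs no training data** (Sections 3 and 5). In homogeneous spaces, the rule is generalized majority vote with each distance passed through a concave function. It can be run on each example separately, so the accuracies may vary between examples.
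- **Lower bounds** (Theorem 4.3). Both terms of the inequality are necessary in the worst case. The benchmark cannot be replaced by the oracle that sees all sources.

Fitting labels and accuracies jointly is an old idea, and the standard analysis of such fits pays $\log|\mathcal Y|$ (Barron & Cover, 1991). Our contribution is to replace this cost by the oracle's remaining uncertainty. The proof combines Finner's (1992) inequality with a penalty defined by a Markov chain on the labels.

## 2 Problem Formulation and Oracle Benchmark

**Problem Formulation.** Let $(\mathcal Y,d)$ be a metric space with $2\le N<\infty$ points and diameter $D$. We observe votes $\lambda=(\lambda^1,\dots,\lambda^m)\in\mathcal Y^m$, with $m\ge2$, about a latent label $y$. The space is *homogeneous* if its isometry group acts transitively. Examples include multiclass labels, binary sequences, and permutations under the Kendall, Cayley or Ulam distance. All logarithms are natural.

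**Modeling the Sources.** We use the model of Shin et al. (2022) without correlation potentials:
$$p_{t,y}(x)=e^{-t\,d(x,y)-A_y(t)},\qquad A_y(t)=\log\sum_{x\in\mathcal Y}e^{-t\,d(x,y)},\qquad P_{\theta,y}(\lambda)=\prod_{a=1}^m p_{\theta_a,y}(\lambda^a). \tag{1}$$
The unknown accuracies $\theta_a$ lie in a known interval $[\theta_-,\theta_+]\subset[0,\infty)$. Unless stated otherwise, $\theta_-=0$ is allowed, so sources may be pure noise. Appendix C discusses correlated sources and compact label spaces.

**Majority Vote and Weighted Vote.** Generalized majority vote minimizes $\sum_a d(\lambda^a,z)$ over $z$. Given estimates $\hat\theta$, Shin et al. use
$$\hat y\in\arg\min_z\sum_a\hat\theta_a\,d(\lambda^a,z). \tag{2}$$

**Measuring Error.** The Bhattacharyya distance is $B(P,Q)=-\log\sum_x\sqrt{P(x)Q(x)}$. It is additive over independent coordinates. The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-2B(P,Q)}$. We score an estimate $(\hat\theta,\hat y)$ by
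$$\hat B=B\big(P_{\theta,y},P_{\hat\theta,\hat y}\big).$$
Thus $\hat B$ measures how easily the fitted explanation of the votes can be told from the true one.

**The Oracle.** Fix a *reference prior* $\pi$ with support $T\subseteq\mathcal Y$. By default it is uniform on $\mathcal Y$, and it need not be the true label distribution. An oracle that knows $\theta$ and sees the sources in $S\subseteq[m]$ reports the posterior
$$\pi^\theta_S(z\mid\lambda)\propto\pi(z)\prod_{a\in S}p_{\theta_a,z}(\lambda^a).$$
For $\delta\in(0,1)$, a *$\delta$-dropout* is a distribution $\mu$ on subsets $S$ with $\Pr(a\in S)\le1-\delta$ for every $a$. The oracle's log-loss is
$$\ell=-\sum_S\mu(S)\log\pi^\theta_S(y\mid\lambda).$$
The main example is *leave-one-out*, which drops one uniformly random source and has $\delta=1/m$. We write $H_{-a}=-\mathbb E\log\pi^\theta_{[m]\setminus\{a\}}(y\mid\lambda)$, where $\lambda\sim P_{\theta,y}$. Averaged over $y\sim\pi$, this is the conditional entropy of the label given the other $m-1$ votes.

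## 3 Joint Label Model Learning and Inference

Algorithm 1 fits the accuracies and the label in one optimization.

> **Algorithm 1: Penalized Joint Fit**
>
> **Input:** votes $\lambda$, interval $[\theta_-,\theta_+]$, reference prior $\pi$ with support $T$, $\delta$-dropout $\mu$.
>
> 1. **Grid.** Let $G=\{\theta_-+j/D: j=0,1,\dots\}\cap[\theta_-,\theta_+]$ and $L=|G|\le1+\theta_+D$.
> 2. **Penalty.** Define a Markov chain on $T$ as follows. From $z$, draw $\theta',\theta''$ independently and uniformly from $G^m$. Draw $\lambda'\sim P_{\theta',z}$ and $S\sim\mu$. Move to a sample from $\pi_S^{\theta''}(\cdot\mid\lambda')$. Let $\nu$ be the stationary distribution.
> 3. **Return** any maximizer $(\hat\theta,\hat y)$ of $\nu(z)^{2/(2-\delta)}P_{\theta',z}(\lambda)$ over $(\theta',z)\in G^m\times T$.

All transition probabilities are positive, so $\nu$ is unique and positive. It does not depend on the observed votes. In an irregular space, some labels are imitated by many more competitors than others, and the penalty corrects for this. Computing $\nu$ may be expensive.

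**Simplifications.** Suppose that $\mathcal Y$ is homogeneous and $\pi$ is uniform. The chain commutes with isometries, so $\nu$ is uniform. Also $A_y=A$ does not depend on $y$. Algorithm 1 becomes the *entropic vote*
$$\hat y\in\arg\min_z\sum_{a=1}^m h\big(d(\lambda^a,z)\big),\qquad h(r)=\min_{t\in G}\{tr+A(t)\}. \tag{3}$$
The function $h$ is concave, and $h(r)$ bounds the log-size of a ball of radius $r$. A candidate label is therefore charged for the information needed to describe each vote from it. Rule (3) does not depend on $\mu$, so its guarantees hold for every dropout. It can be computed with $L^m$ calls to (2).

**Many Examples.** A dataset of $n$ examples sharing $\theta$ is one instance of (1) on $\mathcal Y^n$ with the sum metric. Its grid $G_n$ has $L_n\le1+n\theta_+D$ points. We run Algorithm 1 on $\mathcal Y^n$ in two settings.

- **(H) Homogeneous space.** The labels $y_1,\dots,y_n$ are arbitrary. Let $\pi$ be uniform on $\mathcal Y$, use the reference prior $\pi^n$, and set $\beta=0$.
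- **(P) Known prior.** The space is arbitrary, and the labels are i.i.d. from a known $\pi$. Fix $\eta\in(0,1)$, and set $\tau=\log N\sqrt{(n/2)\log(2L_n/\eta)}$ and $\beta=2\tau+1$. Use $\pi^n$ conditioned on
$$T=\Big\{z\in(\operatorname{supp}\pi)^n:\ \Big|\sum_iA_{z_i}(t)-n\,\mathbb E_{y\sim\pi}A_y(t)\Big|\le\tau\ \text{ for all }t\in G_n\Big\}.$$

## 4 Theoretical Analysis: Oracle Inequality & Lower Bounds

We first bound the error of the fitted model, then convert it to errors in accuracies and labels. Proofs are in Appendix D.

**Arbitrary Finite Spaces.**

**Theorem 4.1.** *Run Algorithm 1 on any finite metric space, with any reference prior and any $\delta$-dropout. Let $\Gamma=m(3+2\log L)$. For every $\theta\in[\theta_-,\theta_+]^m$ and every $y\in T$, if $\lambda\sim P_{\theta,y}$ then*
$$\mathbb E\exp\Big(\delta\hat B-\frac{\ell}{1-\delta}\Big)\le e^{\Gamma},\qquad\text{and hence}\qquad \mathbb E\hat B\le\frac{\mathbb E\ell}{\delta(1-\delta)}+\frac\Gamma\delta. \tag{4}$$
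*In particular, with leave-one-out,*
$$\mathbb E\hat B\le\frac m{m-1}\sum_{a=1}^mH_{-a}+m^2(3+2\log L). \tag{5}$$

By Markov's inequality, $\hat B\le\ell/(\delta(1-\delta))+(\Gamma+\log(1/\eta))/\delta$ with probability at least $1-\eta$. Dropping a constant fraction of the sources weakens the oracle but reduces the additive term to $O(m\log(2L))$.

The idea of the proof is that every competing explanation is itself a product distribution. Suppose one competitor covered the typical votes of many different labels. It would then consist of many small pieces, each recognizable from any $m-1$ coordinates. An inequality of Loomis–Whitney type shows that such pieces have little total mass under a product distribution.

**Accuracies and Pseudolabels.** A wrong label could still hide behind wrong accuracies. Settings (H) and (P) limit this effect. Let $\bar H=\sum_S\mu(S)H(y\mid\lambda^S)$ be the oracle's conditional entropy for one example with $y\sim\pi$. Define
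$$\varepsilon_n=\frac{\bar H}{\delta(1-\delta)}+\frac{m(3+2\log L_n)}{\delta n}+\frac{2m\beta}{n}.$$
When $\theta_->0$, let $\kappa=\max\{2,\theta_+/\theta_-\}$.

**Theorem 4.2.** *The event $(y_1,\dots,y_n)\in T$ is certain in setting (H) and has probability at least $1-\eta$ in setting (P). Write $\mathbb E_T$ for expectation after multiplying by its indicator. In either setting:*

*(a) The accuracies satisfy $\ \mathbb E_T\,\frac1n\sum_iB(P_{\theta,y_i},P_{\hat\theta,y_i})\le\varepsilon_n$.*

*(b) If $\theta_->0$, the pseudolabels satisfy $\ \mathbb E_T\,\frac1n\sum_iB(P_{\theta,y_i},P_{\theta,\hat y_i})\le\kappa\,\varepsilon_n$.*

*(c) If some rule that knows $\theta$ recovers each label from its $m$ votes with probability at least $15/16$, then $\ \mathbb E_T\,\frac1n|\{i:\hat y_i\ne y_i\}|\le8\varepsilon_n$.*

The first term of $\varepsilon_n$ does not vanish as $n$ grows, so this is not a consistency theorem. The next result shows that, for fixed $m$, removing that term requires polynomially many examples in $N$.

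**Lower Bounds.**

**Theorem 4.3.** *In both parts the space is homogeneous with $D=2$, labels are independent and uniform, and $\theta$ is a uniformly random permutation of a fixed vector.*

*(a) Fix an even $m\ge6$ and let $q\to\infty$ through prime powers. There are instances with $N=(q^m-1)/(q-1)$ and $[\theta_-,\theta_+]=[0,2\log q]$ on which the oracle with all sources errs with probability $O(1/q)$, and*
$$\sum_aH_{-a}\le(1+o(1))(m-1)\log q.$$
*Yet every estimator given $n=o(q)$ examples mislabels the first one with probability at least $1-1/m-o(1)$. On that example,*
$$\mathbb E\hat B\ge\Big(\frac{m-1}{2m}-o(1)\Big)(m-1)\log q.$$

*(b) Let $m\to\infty$ through multiples of $4$. There are instances with $\theta_-=0$, $L=O(m)$ and $\sum_aH_{-a}=o(1)$ on which every estimator given one example errs with probability $1-o(1)$ and has $\mathbb E\hat B\ge(\frac{\log2}8-o(1))\,m^2$.*

Part (a) matches the first term of (5) within a factor $2m^2/(m-1)^2$. Part (b) matches the second within $O(\log m)$.

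## 5 Applications

**Application I: Homogeneous Spaces.** Theorem 4.1 implies a guarantee in the label metric itself. Let $V(r)$ be the number of points in a closed ball of radius $r$.

**Corollary 5.1.** *Let $\mathcal Y$ be homogeneous, $\theta_->0$ and $\epsilon>0$. Suppose that for each $a$, some rule that knows $\theta$ and ignores source $a$ is within distance $r$ of $y$ with probability at least $1-\epsilon$, for every $y$. Then the entropic vote on a single example satisfies*
$$\Pr\big(d(\hat y,y)>2r\big)\le2\,(e^3L^2)^m\,V(r)^2\,(4\epsilon)^{1/(6\kappa m)}.$$

For example, fix $m$ and $\kappa$, take $r=0$, and let $\theta_+D$ be polylogarithmic in $N$. If the leave-one-out oracles recover the label with error $N^{-\Omega(1)}$, then so does the entropic vote.

**Application II: Sequences and Rankings.** The inequality is also informative when exact recovery is impossible. Let $I=\sum_a\log\cosh(\theta_a/2)$, and let $I_{-a}$ be the same sum without source $a$.

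**Corollary 5.2.** *Let $\mathcal Y$ be $\{\pm1\}^\rho$ with the Hamming distance, or the rankings of $\rho$ items with the Kendall tau distance, where $\rho\ge2$. If at least two accuracies are positive, the entropic vote on a single example satisfies*
$$\mathbb E\min\{d(\hat y,y),\lfloor\rho/2\rfloor\}\le\frac{3}{\sum_a\tanh^2(\theta_a/4)}\Big(\sum_a\frac{4\rho}{e^{I_{-a}}-1}+m^2(3+2\log L)\Big).$$
*If $\theta_->0$, then $\mathbb E\,d(\hat y,y)\le C(\rho e^{-I}+m\log\rho)$, where $C$ depends only on $\theta_-$ and $\theta_+$.*

For uniformly random sequences, even the oracle with all sources has expected error at least $\frac\rho2e^{-I-\theta_+\sqrt m/2}$. So, apart from its additive term, the general inequality recovers the optimal exponent known from binary crowdsourcing (Gao et al., 2016).

**Application III: Parse Trees and Graph Metrics.** These spaces are usually not homogeneous. Theorem 4.1 applies to them directly, and Theorem 4.2 applies when the prior is known. For dependency trees on $\rho$ words, $\log N\le\rho\log\rho$. The last two terms of $\varepsilon_n$ are then small once $n$ is polynomial in $\rho$, $m$, $1/\delta$ and $\log(L_n/\eta)$, even if every tree has positive probability.

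## 6 Conclusion

For conditionally independent sources with bounded accuracies, we bounded the Bhattacharyya error of weak supervision in every finite metric space. The bound is the uncertainty of informed oracles that each lack one source, plus a term logarithmic in the diameter, and both parts are needed. It remains open when these guarantees can be attained with a number of calls to (2) that is polynomial in $m$.

# Appendix

## A Glossary

| Symbol | Definition |
|---|---|
| $N$, $D$ | size and diameter of the label space |
| $m$, $n$ | numbers of sources and examples |
| $p_{t,y}$, $P_{\theta,y}$ | distribution of one vote and of all votes |
| $A_y(t)$ | log-partition function |
| $G$, $L$ | grid of accuracies and its size |
| $\pi$, $T$, $\pi_S^\theta$ | reference prior, candidate labels, oracle posterior |
| $\mu$, $\delta$ | dropout distribution and rate |
| $\ell$, $H_{-a}$ | oracle log-loss, and expected log-loss without source $a$ |
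| $\hat B$ | Bhattacharyya distance from the true to the fitted model |

## B Related Work

**Weak Supervision.** The label model and rule (2) are due to Shin et al. (2022), whose estimator extends the triplet method of Fu et al. (2020). Vishwakarma et al. (2022) use pseudo-Euclidean embeddings and tensor decomposition. They also analyze end models, which we do not. Both papers estimate accuracies from moments across many examples, with explicit algorithms. Our bounds use a different loss and avoid their embedding and support conditions, at a higher computational cost.

**Crowdsourcing and Truth Discovery.** For categorical labels, the model of Dawid & Skene (1979) has sharp error exponents (Gao & Zhou, 2013; Gao et al., 2016). Joint optimization of weights and answers under a general distance is standard in truth discovery (Li et al., 2015), and (3) is an objective of this kind. Meir et al. (2023) estimate competence from average distances between workers. Joint likelihood estimates can be inconsistent (Neyman & Scott, 1948), and Theorem 4.2(a) bounds that inconsistency for our model.

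**Information-Theoretic Tools.** Bounding the chance of selecting a candidate by its Bhattacharyya coefficient is the classical argument for penalized likelihood (Barron & Cover, 1991). Decoding over an unknown channel is studied in universal decoding, largely for random codes (Feder & Lapidoth, 1998; Merhav, 2013; Elkayam & Feder, 2026). Here the code is fixed, since each source receives the same label. The closest antecedent of our redundancy argument is a principle of Wentworth & Lorell (2025): a variable that makes observations independent approximately determines anything redundantly encoded in them. Inequality (8) below is a quantitative relative of that principle.

## C Additional Theory Details

The following extensions concern Theorem 4.1 only.

**Correlated Sources.** Suppose (1) also contains the potentials $-\theta_{a,b}\,d(\lambda^a,\lambda^b)$ of Shin et al., on a known edge set $E$ and with $\theta_{a,b}\in[\theta_-,\theta_+]$. Put all parameters on the grid, and let $\mu$ be supported on unions of connected components of $([m],E)$. The proof in D.1 applies with the components as independent coordinates. It gives (4) with $\Gamma=(m+|E|)(3+2\log L)$.

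**Misspecification.** Let the votes have an arbitrary distribution $P^*$, and choose any $\theta\in[\theta_-,\theta_+]^m$ and $y\in T$. The inequality $\mathbb E_{P^*}X\le\mathrm{KL}(P^*\|P)+\log\mathbb E_Pe^X$ shows that the second bound in (4) holds under $P^*$, with $\Gamma$ replaced by $\Gamma+\mathrm{KL}(P^*\|P_{\theta,y})$.

**Compact Spaces.** The proof needs $T$ to be finite, but the votes may range over a compact metric space with a finite nonzero base measure. Take $T$ to be a $(1/\theta_+)$-net, and let $y^\circ\in T$ be nearest to $y$. Then $|\log P_{\theta,y}-\log P_{\theta,y^\circ}|\le2m$. Writing $\ell^\circ$ for the oracle's log-loss at $y^\circ$, the previous paragraph gives
$$\mathbb E\hat B\le\frac{\mathbb E\ell^\circ}{\delta(1-\delta)}+\frac{\Gamma+2m}{\delta}+m.$$

## D Proof of Theorems

### D.1 The Oracle Inequality

**Lemma D.1 (Finner, 1992).** *Let $Q$ be a product probability measure on $\mathcal Y^m$. For $S\subseteq[m]$, let $f_S>0$ depend only on the coordinates in $S$. If $\alpha_S\ge0$ and $\sum_{S\ni a}\alpha_S\le1$ for every $a$, then*
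$$\mathbb E_Q\prod_Sf_S^{\alpha_S}\le\prod_S(\mathbb E_Qf_S)^{\alpha_S}.$$

This follows by integrating out one coordinate at a time and applying Hölder's inequality to the factors that depend on it.

**Proof of Theorem 4.1.** Fix $\theta$ and $y$.

*Rounding.* Round each accuracy $t$ down to $t^\circ\in G$. Since $0\le(t-t^\circ)d(x,z)\le1$, for all $x$ and $z$ we have
$$0\le A_z(t^\circ)-A_z(t)\le1,\qquad|\log p_{t,z}(x)-\log p_{t^\circ,z}(x)|\le1. \tag{6}$$
Hence $P_{\theta,y}\le e^mP_{\theta^\circ,y}$ and $\pi_S^{\theta^\circ}\ge e^{-2|S|}\pi_S^\theta$. Define
$$W(\lambda)=\prod_S\pi_S^{\theta^\circ}(y\mid\lambda)^{\mu(S)/(1-\delta)}.$$
Because $\sum_S\mu(S)|S|\le(1-\delta)m$,
$$e^{-2m-\ell/(1-\delta)}\le W\le1. \tag{7}$$

*The mean of $W$ under a candidate.* For $c=(\theta',z)\in G^m\times T$, write $P_c=P_{\theta',z}$ and
$$k_c=\sum_S\mu(S)\,\mathbb E_{\lambda\sim P_c}\,\pi_S^{\theta^\circ}(y\mid\lambda).$$
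Apply Lemma D.1 with $\alpha_S=\mu(S)/(1-\delta)$, and then the weighted AM–GM inequality. This gives
$$\mathbb E_{P_c}W\le k_c^{1/(1-\delta)}. \tag{8}$$

*Two bounds on selecting a candidate.* Let $F_c$ be the set of vote vectors on which the algorithm returns $c$, and let $\gamma_c=\sum_{\lambda\in F_c}W(\lambda)P_{\theta,y}(\lambda)$. On $F_c$, candidate $c$ scores at least as well as $(\theta^\circ,y)$. Therefore
$$P_{\theta,y}\le R_cP_c\ \text{ on }F_c,\qquad R_c=e^m\big(\nu(z)/\nu(y)\big)^{2/(2-\delta)}.$$
Combining this with (8) gives
$$\gamma_c\le R_c\,k_c^{1/(1-\delta)}.$$
On $F_c$ we also have $P_{\theta,y}\le\sqrt{R_cP_cP_{\theta,y}}$. Since $W\le1$, with $B_c=B(P_{\theta,y},P_c)$,
$$\gamma_c\le R_c^{1/2}e^{-B_c}.$$
Raise the first bound to the power $1-\delta$, raise the second to the power $\delta$, and multiply:
$$\gamma_c\,e^{\delta B_c}\le R_c^{1-\delta/2}k_c\le e^m\,\frac{\nu(z)}{\nu(y)}\,k_c.$$

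*Summing over candidates.* Let $K$ be the transition matrix in Algorithm 1. The entry $K(z,y)$ is an average over $L^{2m}$ pairs $(\theta',\theta'')$. Keeping only the terms with $\theta''=\theta^\circ$ shows that $\sum_{\theta'}k_{(\theta',z)}\le L^{2m}K(z,y)$. By stationarity,
$$\mathbb E\big[We^{\delta\hat B}\big]=\sum_c\gamma_ce^{\delta B_c}\le e^mL^{2m}\,\frac{\sum_z\nu(z)K(z,y)}{\nu(y)}=e^mL^{2m}.$$
With (7), this proves the first inequality in (4). Jensen's inequality gives the second. Taking $\delta=1/m$ and $\mathbb E\ell=\frac1m\sum_aH_{-a}$ gives (5). ∎

### D.2 Accuracies and Pseudolabels

**Lemma D.2.** *Suppose $|A_y-A_z|\le\beta$ on $[\theta_-,\theta_+]$. Let $s,t$ lie in this interval, and let $b=B(p_{s,y},p_{t,z})$. Then:*

*(i) $B(p_{s,y},p_{t,y})\le b+2\beta$.*

*(ii) If $t>0$, then $B(p_{s,y},p_{s,z})\le\max\{2,s/t\}\,(b+\beta)$.*

*Proof.* (i) The case $s=t=0$ is trivial. Otherwise let $u=(s+t)/2$ and $\alpha=s/(s+t)$. By Hölder's inequality,
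$$\sum_xe^{-(s\,d(x,y)+t\,d(x,z))/2}\le e^{\alpha A_y(u)+(1-\alpha)A_z(u)}\le e^{A_y(u)+\beta}.$$
Hence
$$b\ge\tfrac12\big(A_y(s)+A_y(t)\big)-A_y(u)-\tfrac32\beta=B(p_{s,y},p_{t,y})-\tfrac32\beta.$$

(ii) We use the identity $2B(P,P')=\min_Q\{\mathrm{KL}(Q\|P)+\mathrm{KL}(Q\|P')\}$, in which the minimizer is $Q\propto\sqrt{PP'}$. Let $Q$ be the minimizer for $p_{s,y}$ and $p_{t,z}$. Put $K_1=\mathrm{KL}(Q\|p_{s,y})$ and $K_2=\mathrm{KL}(Q\|p_{t,z})$, so that $K_1+K_2=2b$. Let $\Delta=\mathbb E_Q[d(x,z)-d(x,y)]$. Then
$$0\le\mathrm{KL}(Q\|p_{t,y})\le K_2-t\Delta+\beta,\qquad\mathrm{KL}(Q\|p_{s,z})\le K_1+s\Delta+\beta.$$
The first inequality gives $\Delta\le(K_2+\beta)/t$. Using the same $Q$ for the pair $p_{s,y},p_{s,z}$,
$$2B(p_{s,y},p_{s,z})\le2K_1+\tfrac st(K_2+\beta)+\beta\le\max\{2,s/t\}\,(2b+2\beta).\qquad∎$$

We also need a testing bound. If $P(F)\ge1-\epsilon$ and $Q(F)\le\epsilon$, then Cauchy–Schwarz on $F$ and its complement gives
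$$e^{-B(P,Q)}\le2\sqrt\epsilon. \tag{9}$$

**Proof of Theorem 4.2.** In setting (P), each $A_{y_i}(t)$ lies in $[0,\log N]$. Hoeffding's inequality and a union bound over $G_n$ show that the labels lie in $T$ with probability at least $1-\eta$. The log-partition functions of two elements of $T$ differ by at most $2\tau$ on $G_n$. By (6) on $\mathcal Y^n$, they differ by at most $\beta$ on $[\theta_-,\theta_+]$. In setting (H), they are equal.

Next, $\mathbb E_T\ell\le n\bar H$. In (H), the posterior factorizes over examples, and by symmetry each example contributes $\bar H$. In (P), conditioning the prior on $T$ can only increase the posterior of a point of $T$. The unconditioned posterior has nonnegative log-loss with mean $n\bar H$.

Theorem 4.1 on $\mathcal Y^n$ therefore gives
$$\mathbb E_T[\hat B+2m\beta]\le n\varepsilon_n.$$
Parts (a) and (b) follow by applying Lemma D.2 on $\mathcal Y^n$ to each source, with $s=\theta_a$ and $t=\hat\theta_a$, and summing.

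For (c), use the Hellinger metric $\mathrm{Hel}=(1-e^{-B})^{1/2}$, which satisfies $\mathrm{Hel}^2\le B$. If $\hat y_i\ne y_i$, then (9) with $\epsilon=1/16$ and the triangle inequality give
$$\tfrac12\le\mathrm{Hel}^2(P_{\theta,y_i},P_{\theta,\hat y_i})\le2B(P_{\theta,y_i},P_{\hat\theta,\hat y_i})+2B(P_{\hat\theta,\hat y_i},P_{\theta,\hat y_i}).$$
Summed over all $i$, the first terms equal $2\hat B$. The second terms sum to at most $2(\hat B+2m\beta)$, by Lemma D.2(i) with the true and fitted pairs exchanged. So there are at most $8(\hat B+2m\beta)$ mistakes. ∎

### D.3 Homogeneous Spaces

**Proof of Corollary 5.1.** We may assume $4\epsilon\le1$. Use leave-one-out, and put $\xi=(4\epsilon)^{1/(6\kappa m)}\ge\epsilon$ and $V=V(r)$.

Fix $a$ and first let $y$ be uniform. Consider the ball of radius $r$ around the estimate that ignores source $a$. The labels in this ball with posterior below $\xi/V$ have total posterior at most $\xi$. Hence
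$$\Pr\big(\pi^\theta_{[m]\setminus\{a\}}(y\mid\lambda)<\xi/V\big)\le\epsilon+\xi\le2\xi.$$
By homogeneity, this also holds for each fixed $y$. Since $\delta\le1/2$, we get $\ell/(1-\delta)\le2\log(V/\xi)$ except with probability $2m\xi$.

If $d(y,z)>2r$, the balls of radius $r$ around $y$ and $z$ are disjoint. Then (9) gives $B(P_{\theta,y},P_{\theta,z})\ge3\kappa m\log(1/\xi)$. By Lemma D.2(ii), $d(\hat y,y)>2r$ therefore forces $\delta\hat B\ge3\log(1/\xi)$.

If both bounds hold, then $\exp(\delta\hat B-\ell/(1-\delta))\ge1/(\xi V^2)$. By (4), this has probability at most $e^\Gamma V^2\xi$. The total failure probability is at most $(2m+e^\Gamma V^2)\xi\le2e^\Gamma V^2\xi$. ∎

### D.4 Sequences and Rankings

**Proof of Corollary 5.2.** Fix $s,t\ge0$, and put $u=e^{-s/2}$ and $v=e^{-t/2}$. We first show by a reflection argument that
$$B(p_{s,y},p_{t,z})\ge B(p_{s,y},p_{t,y})+d(y,z)\log\frac{1+uv}{u+v}. \tag{10}$$

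Let $z'$ be adjacent to $z$, with $d(y,z')=d(y,z)+1$. They differ in one bit, or in the order of one pair of items. Let $\sigma$ flip that bit, or exchange the names of those items. It is an isometric involution with $\sigma z=z'$. Let $X$ be the set of labels that agree with $z$ on that bit or pair. Then $y\in X$, and $\sigma$ maps $X$ onto its complement.

For $x\in X$,
$$d(x,z')=d(\sigma x,z)=d(x,z)+1,\qquad d(\sigma x,z')=d(x,z),\qquad d(\sigma x,y)\ge d(x,y)+1.$$
For rankings, the last inequality holds because the exchange inverts the pair, and each item lying between the two in $x$ adds either $0$ or $2$ inversions relative to $y$.

Let $F(z)=\sum_xu^{d(x,y)}v^{d(x,z)}$, $w_x=u^{d(x,y)}v^{d(x,z)}$, and $u_x=u^{d(\sigma x,y)-d(x,y)}\le u$. Pairing $x$ with $\sigma x$ gives
$$F(z)=\sum_{x\in X}w_x(1+u_xv),\qquad F(z')=\sum_{x\in X}w_x(u_x+v).$$
The ratio $(u_x+v)/(1+u_xv)$ is nondecreasing in $u_x$, so $F(z')\le F(z)(u+v)/(1+uv)$. Iterating along a shortest path from $y$ proves (10).

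*The oracle's loss.* With $s=t$, (10) reads $B(p_{s,y},p_{s,z})\ge d(y,z)\log\cosh(s/2)$. Let $\Lambda_z$ be the likelihood ratio of $z$ to $y$ without source $a$. By Jensen's inequality,
$$H_{-a}=\mathbb E\log\sum_z\Lambda_z\le2\,\mathbb E\log\sum_z\sqrt{\Lambda_z}\le2\log\sum_z\mathbb E\sqrt{\Lambda_z}\le2A(I_{-a}).$$
For sequences, $e^{A(t)}=(1+e^{-t})^\rho$. For rankings, $e^{A(t)}=\prod_{i=1}^\rho\sum_{j=0}^{i-1}e^{-jt}$. Both are at most $(1-e^{-t})^{-\rho}$, so $H_{-a}\le2\rho/(e^{I_{-a}}-1)$.

*The fitted loss.* Choose $\lfloor\rho/2\rfloor$ bits, or that many disjoint pairs of items adjacent in $y$. Reversing one of them changes the distance to $y$ by exactly one and leaves the others unchanged. Under $p_{s,y}$ they are therefore reversed independently, with odds $u^2$. By data processing,
$$B(p_{s,y},p_{t,y})\ge\lfloor\rho/2\rfloor\log\frac{\sqrt{(1+u^2)(1+v^2)}}{1+uv}.$$
With (10), this gives
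$$B(p_{s,y},p_{t,z})\ge\min\{d(y,z),\lfloor\rho/2\rfloor\}\,\log\frac{\sqrt{(1+u^2)(1+v^2)}}{u+v}.$$
The logarithm is smallest at $v=1$. There it equals $\frac12\log(1+\tanh^2(s/4))\ge\frac13\tanh^2(s/4)$. Summing over sources and applying (5) proves the first claim.

If $\theta_->0$, then (10) gives $\hat B\ge m\log\cosh(\theta_-/2)\,d(\hat y,y)$. Also $e^{I_{-a}}-1\ge c\,e^I$ for some $c=c(\theta_-,\theta_+)>0$, and $L\le1+\theta_+\rho^2$. The second claim now follows from (5). ∎

For the comparison after the corollary, the Bayes error on one uniform bit is $\frac12e^{-I}\,\mathbb E\exp(-\frac12|\sum_a\theta_a\zeta_a|)$, where the $\zeta_a$ are independent uniform signs. By Jensen's inequality, this is at least $\frac12e^{-I-\theta_+\sqrt m/2}$.

### D.5 Lower Bounds

**Proof of Theorem 4.3.** It suffices to consider deterministic estimators.

*The space.* Let $k\ge6$ be even, and equip $\mathbb F_q^k$ with a nondegenerate alternating form. Let $\mathcal Y$ be the set of one-dimensional subspaces. Distinct points are at distance $1$ if they are orthogonal, and at distance $2$ otherwise. This is a metric, and the symplectic group acts transitively by isometries.

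Write $N_j=(q^j-1)/(q-1)$. Then $N=N_k$, and the hyperplane $y^\perp$ has $N_{k-1}$ points, including $y$. The spheres of radius $1$ and $2$ have $qN_{k-2}$ and $q^{k-1}$ points.

*The sources.* A *bad* source has accuracy $0$, and a *good* source has accuracy $2\log q$. The normalizer of a good source is at least $qN_{k-2}\,q^{-2}\ge q^{k-4}$. It therefore puts mass at most $1/q$ on each single point, and at most $1/q$ outside $y^\perp$. Its distribution is within total variation $3/q$ of uniform on $y^\perp$.

A proper subspace of $y^\perp$ contains at most a $1/q$ fraction of its points. So any given set of at most $k-1$ good votes consists of linearly independent points of $y^\perp$, except with probability $4k/q$. Note that $k-1$ such points determine $y$.

*The cost of a wrong label.* Let $z\ne y$. Since $|y^\perp\cap z^\perp|=N_{k-2}$, the hyperplane $y^\perp$ contains at most a $1/q$ fraction of each of the two spheres around $z$. Thus $p_{t,z}(y^\perp\setminus\{z\})\le1/q$ for every $t$.

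Apply Cauchy–Schwarz separately on $\{z\}$, on $y^\perp\setminus\{z\}$, and on the remaining points. This gives $e^{-B(p_{2\log q,\,y},\,p_{t,z})}\le3/\sqrt q$. With $g$ good sources,
$$\hat y\ne y\quad\Longrightarrow\quad\hat B\ge g\big(\tfrac12\log q-\log3\big). \tag{11}$$

*Part (a).* Take $k=m$. One uniformly random source $b$ is bad, and the others are good. The oracle errs with probability at most $4m/q$, and it does not need source $b$. Without one good source, it confines $y$ to a projective line of $q+1$ points, with the same bound on the failure probability. Conditioning on whether this succeeds gives
$$\sum_aH_{-a}\le(m-1)\log(q+1)+m\Big(\log2+\frac{4m}q\log N\Big)=(1+o(1))(m-1)\log q.$$

Consider an idealized example in which the good votes form a uniform independent tuple in $y^\perp$, and the bad vote is uniform outside $y^\perp$. Given $b$, this differs from a true example by at most $5m/q$ in total variation.

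In the idealized model, $\lambda$ is uniform over linearly independent $m$-tuples of points, whatever the value of $b$. The votes on all $n$ examples are therefore independent of $b$. The label $y_1$ is the point orthogonal to all votes on the first example except vote $b$, and the $m$ values of $b$ give $m$ different points. Hence, in the true model,
$$\Pr(\hat y_1=y_1)\le\frac1m+\frac{5mn}q.$$
Now apply (11) with $g=m-1$.

*Part (b).* Take $k=m/2$ and $q=2^k$, so that $L\le1+4\log q=O(m)$. A uniformly random set $U$ of $k$ sources is good, and the rest are bad. After any source is dropped, at least $k-1$ good sources remain, so the oracle errs with probability at most $4k/q$. Since $\log N\le k^2\log2$, Fano's inequality gives $\sum_aH_{-a}=o(1)$.

Replace the good votes by uniform points of $y^\perp$, at a cost of $3k/q$ in total variation. Except with probability $k/q$, no bad vote lies in $y^\perp$. In that case $U=\{a:\lambda^a\in y^\perp\}$, so each $\lambda$ is compatible with at most one pair $(y,U)$ having $y=\hat y(\lambda)$.

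Every triple $(y,U,\lambda)$ has probability at most $N^{-1}\binom{2k}k^{-1}N_{k-1}^{-k}N^{-k}$. Sum over the $N^{2k}$ values of $\lambda$, and use $N/N_{k-1}\le q+1$ and $N\ge q^{k-1}$:
$$\Pr(\hat y=y)\le\frac{4k}q+\frac{(q+1)^k}{q^{k-1}\binom{2k}k}\le\frac{4k+e(2k+1)}{2^k}=o(1).$$
Finally, (11) with $g=k$ gives
$$\mathbb E\hat B\ge(1-o(1))\,\frac{k^2\log2}2=\Big(\frac{\log2}8-o(1)\Big)m^2.\qquad∎$$
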